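# Possible shapes of the boundary between integration and differentiation in the conductance space of Hodgkin-Huxley-type neurons

Claude

*Autonomous unpublished manuscript*

**Abstract:**
In simulations of the Hodgkin-Huxley (HH) neuron, a plane in the space of maximal conductances separates differentiators, whose fixed point is stable for every constant current, from integrators, whose fixed point is not. We ask which boundaries equations of this form can have. We allow any monotone gating curves and any single-channel conductances, keep sodium activation the fastest gate, and define the regimes by linear stability between the potassium and sodium reversal potentials. The integrators then form a union of half-planes, parallel to the leak axis, from an explicit family. On compact sets of conductances this is the only restriction. Every assignment of regimes that respects it is realized by a model with specially designed gating curves, in which the prescribed differentiators return to rest from every initial state. We also show that no piece of the boundary is exactly flat if potassium activation is strictly increasing and the steady state current has positive slope. Finally, in the nullcline approximation and under a log-convexity condition, we give a sharp bound on the departure from a plane.

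## Introduction

Some neurons fire repetitively to a constant current, while others respond only when the current changes (Hodgkin, 1948; Prescott et al., 2008; Meng et al., 2012). Lundstrom et al. (2008) called these cells *integrators* and *differentiators*, and showed that the HH model (Hodgkin and Huxley, 1952) can be either. In their simulations the transition took place on the plane

$$G_{Na}-2.07\,G_K-22.8\,G_L=0, \tag{1}$$

where the $G$'s are the maximal sodium, potassium and leak conductances. For a two-dimensional reduction of the model, they derived a similar boundary from the $V$ nullcline and observed that it is almost straight over the physiological range.

Simple boundaries have appeared in other numerical surveys of conductance space (Goldman et al., 2001; Taylor et al., 2006; Ori et al., 2018). So have regions concave enough that the average of several similar cells behaves like none of them (Golowasch et al., 2002). Sensitivity to input fluctuations also depends on the time scales of the gates (Lundstrom et al., 2009). These studies concern particular channel models, and do not say how much of Eq. (1) would survive a change of channels.

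Our question is which shapes the boundary can take when the form of the four HH equations is kept and the channel properties are free. We assume that gating is monotone and that sodium activation is the fastest gate, and we define the regimes by linear stability. Every integrator then lies in a half-plane of integrators of a specific kind, and for compact sets of conductances nothing further is forced (Theorem 1). Where the steady state current has positive slope, strictly increasing potassium activation rules out an exactly planar boundary (Theorem 2). Approximate planarity is a quantitative property of the gating curves, which we bound for the nullcline approximation (Theorem 3).

## Hodgkin-Huxley-type neurons as integrators and differentiators

Fix a capacitance $C>0$ and reversal potentials $E_K<E_{Na}$ and $E_L$, and put $J=[E_K,E_{Na}]$. We consider

$$C\dot V=I-G_{Na}\gamma_{Na}m^3h\,(V-E_{Na})-G_K\gamma_Kn^4(V-E_K)-G_L(V-E_L),$$
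$$\tau_j(V)\,\frac{dj}{dt}=j_\infty(V)-j,\qquad j=m,h,n, \tag{2}$$

with gates in $[0,1]$. An *HH-type model* is a choice of constants $\gamma_{Na},\gamma_K>0$ and of smooth functions $j_\infty:\mathbb R\to(0,1)$ and $\tau_j>0$ such that:

- $m_\infty$ and $n_\infty$ are nondecreasing, and $h_\infty$ is nonincreasing;
- $\tau_m<\min(\tau_h,\tau_n)$ on $J$.

The $\gamma$'s are single-channel conductances, or equivalently the units on two of the conductance axes. The standard HH model is of this type, with $\gamma_{Na}=\gamma_K=1$.[^1]

Within a model, a neuron is a point $G=(G_{Na},G_K,G_L)$ of the octant $O=(0,\infty)^3$. We write $X=(G_{Na},G_K)$. Each $V\in J$ is the voltage of a fixed point for exactly one current $I$. We call $G$ a *differentiator* if all these fixed points are linearly stable, meaning that all eigenvalues have negative real part. Otherwise $G$ is an *integrator*. This is the dynamical criterion of Lundstrom et al. (2008), applied to voltages in $J$.

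[^1]: The standard rate functions are monotone. On $[-77,50]$ mV they therefore give $1/\tau_h<1.13$ and $1/\tau_n\le\alpha_n(50)+\beta_n(-77)<1.2$ ms⁻¹. Splitting the interval at $-45$ and $-35$ mV gives $1/\tau_m\ge\min\{\beta_m(-45),\ \alpha_m(-45)+\beta_m(-35),\ \alpha_m(-35)\}>1.25$ ms⁻¹.

## Half-planes separate integration from differentiation

For real vectors $\rho=(\rho_{Na},\rho_K)$ and $\sigma=(\sigma_{Na},\sigma_K)$ with $\rho_K>0$ and $\sigma_K\ge0$, define the *cut*

$$H(\rho,\sigma)=\{G\in O:\ \sigma\cdot X=C,\quad G_L+\rho\cdot X\le0\}. \tag{3}$$

If the leak axis points upward, a cut is the part of $O$ lying on or directly below a straight line. For $\sigma_K>0$, the lines that occur are exactly those that cross the plane $G_{Na}=0$ at a point with $G_K>0$ and $G_L<0$.

**Theorem 1.** *For nonempty compact sets $D,S\subset O$, the following are equivalent.*

*(a) In some HH-type model, every point of $D$ is a differentiator and every point of $S$ is an integrator.*

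*(b) Every point of $S$ lies in a cut that does not meet $D$.*

*(c) Some HH-type model with voltage-independent time constants has exactly one fixed point for each $G\in O$ and $I\in\mathbb R$, with the following properties. For $G\in D$ and every $I$, the fixed point is linearly stable and attracts all solutions. For each $G\in S$ and some $I$, it has voltage in $J$ and an eigenvalue with positive real part.*

*In (c), the ratio $\tau_m/\tau_h$ may be any prescribed number in $(0,1)$.*

Two special cases show how much this permits.

*Finite samples obey only one rule.* Disjoint finite sets $D$ and $S$ can be realized if and only if no point of $S$ lies directly above a point of $D$. The condition is necessary because cuts extend downward. Conversely, given $G\in S$, choose $\sigma$ with positive entries so that the line $\sigma\cdot X=C$ passes through the projection of $G$ and through no other projection of a point of $D$. Take $\rho_K=1$, and choose $\rho_{Na}$ to put $G$ on the upper edge of the cut. This cut misses $D$.

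Thus the regime can alternate any finite number of times as $G_{Na}$ is raised, as $G_K$ is raised, or as all three conductances are scaled together.

*At fixed leak, the boundary can follow any continuous graph.* Fix $G_L$, a compact rectangle of positive values of $X$, a continuous function $\varphi$, and a tolerance $\epsilon>0$. Let $D$ and $S$ be the parts of the rectangle where $G_{Na}\le\varphi(G_K)-\epsilon$ and $G_{Na}\ge\varphi(G_K)+\epsilon$. For $G\in S$, take $\sigma=(0,C/G_K)$ and choose $\rho$ as before. Then $\rho_{Na}<0$, so at this leak the cut contains only points with the same $G_K$ and at least as much $G_{Na}$. It therefore misses $D$. The straight line in Figure 3 of Lundstrom et al. (2008) can be replaced, to any accuracy, by the graph of $\varphi$.

Clearly (c) implies (a). The next two sections and Appendix A prove that (a) implies (b) and that (b) implies (c).

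## Deriving the half-planes

We use the small-signal admittance of the membrane (Chandler et al., 1962; Mauro et al., 1970). At a fixed point with voltage $V$, put $k_j=1/\tau_j(V)$. Linearizing Eq. (2) gives the characteristic polynomial $C^{-1}Y(s)\prod_j(s+k_j)$, where

$$Y(s)=Cs+G_L+G_{Na}\,y_{Na}(s)+G_K\,y_K(s),$$
$$y_{Na}(s)=p_{Na}-\frac{b_m}{s+k_m}+\frac{b_h}{s+k_h},\qquad y_K(s)=p_K+\frac{b_n}{s+k_n}. \tag{4}$$

Here $p_{Na}=\gamma_{Na}m_\infty^3h_\infty$, $p_K=\gamma_Kn_\infty^4$, and

$$b_m=3k_mp_{Na}\frac{m_\infty'}{m_\infty}(E_{Na}-V),\quad b_h=-k_hp_{Na}\frac{h_\infty'}{h_\infty}(E_{Na}-V),\quad b_n=4k_np_K\frac{n_\infty'}{n_\infty}(V-E_K). \tag{5}$$

All three $b_j$ are nonnegative on $J$. The fixed point is linearly stable exactly when $Y$ has no zero with $\operatorname{Re}s\ge0$. The ordering of the time constants reduces the usual Nyquist test to a simple one.

**Lemma 1.** *Let $Y$ have the form (4), with $b_j\ge0$ and $k_m>k_h,k_n>0$. Then $Y$ has a zero with $\operatorname{Re}s\ge0$ if and only if $Y(i\omega)\in(-\infty,0]$ for some $\omega\ge0$. If such a value is negative, there is a zero with $\operatorname{Re}s>0$.*

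*Proof.* Suppose there is no such $\omega$. Then $Y+\ell$ has no imaginary zero for any $\ell\ge0$. For large $\ell$ it has no zero in the closed right half-plane, where $|Cs+\ell|\ge\ell$ and $Y-Cs$ is bounded. By continuity of the roots of the characteristic polynomial, the same holds for $\ell=0$.

Conversely, if $Y(0)\le0$, the intermediate value theorem on the real axis gives the required zero. Suppose instead that $Y(i\omega)\le0$ with $\omega>0$. Write $B_h=G_{Na}b_h$ and $B_n=G_Kb_n$. For $u,x\ge0$,

$$\operatorname{Im}Y(u+i\sqrt x)=\frac{\sqrt x\;T(u,x)}{(u+k_m)^2+x},$$
$$T(u,x)=C\big[(u+k_m)^2+x\big]+G_{Na}b_m-\sum_{j=h,n}B_j\,\frac{(u+k_m)^2+x}{(u+k_j)^2+x}. \tag{6}$$

The fractions in the sum decrease with $x$ because $k_m>k_j$, so $\partial T/\partial x\ge C$. Let $x(u)$ be the least $x\ge0$ with $T(u,x)\ge0$. This function is continuous, equals $\omega^2$ at $u=0$, and vanishes for large $u$. Along the path $s=u+i\sqrt{x(u)}$, the function $Y$ is real, starts at $Y(i\omega)$, and tends to $+\infty$. It therefore has a zero, with $u>0$ if $Y(i\omega)<0$. ∎

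Now put $x=\omega^2$ and separate real and imaginary parts:

$$Y(i\omega)=G_L+\rho(x)\cdot X+i\omega\,\big(C-\sigma(x)\cdot X\big), \tag{7}$$

$$\rho_{Na}(x)=p_{Na}-\frac{b_mk_m}{x+k_m^2}+\frac{b_hk_h}{x+k_h^2},\qquad \rho_K(x)=p_K+\frac{b_nk_n}{x+k_n^2}>0,$$
$$\sigma_{Na}(x)=-\frac{b_m}{x+k_m^2}+\frac{b_h}{x+k_h^2},\qquad \sigma_K(x)=\frac{b_n}{x+k_n^2}\ge0.$$

These vectors depend on $V$ but not on $G$.

If $G$ is an integrator, Lemma 1 gives $V\in J$ and $\omega\ge0$ with $Y(i\omega)\le0$. When $\omega>0$, the set of all neurons satisfying this inequality is the cut $H(\rho(x),\sigma(x))$. When $\omega=0$, that set contains the cut through $G$ with $\rho=\rho(0)$ and $\sigma=(0,C/G_K)$. In both cases Lemma 1 shows that the whole cut consists of integrators. **Hence (a) implies (b).**

The argument also gives a formula for the boundary. Let $x_*(X,V)$ be the least $x\ge0$ with $T(0,x)\ge0$. It is continuous in $(X,V)$, and $Y(i\omega)$ is real exactly when $\omega^2\in\{0,x_*\}$. Thus $G$ is an integrator if and only if $G_L\le\Phi(X)$, where

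$$\Phi(X)=\max_{V\in J}\ \max\{-\rho(0)\cdot X,\ -\rho(x_*)\cdot X\}. \tag{8}$$

The boundary is the part of the graph of the continuous function $\Phi$ that lies in $O$. At each boundary point, the upper edge of a cut touches this graph from below. In particular the boundary cannot contain a dome: the Hessian of $\Phi$, where it exists, is never negative definite at a boundary point.

## Designing channels for a prescribed boundary

Assume (b). We first design an admittance that destabilizes a given cut and leaves $D$ stable. We then install finitely many such admittances at different voltages, so that the injected current selects among them.

*Choosing the cuts.* Since $D$ is compact, missing $D$ is an open condition on $(\rho,\sigma)$. Given a point of $S$ and its cut, lower $\rho_{Na}$ slightly, so that the inequality in Eq. (3) is strict at that point. For nearby $G$, the pair $(\rho,\ C\sigma/(\sigma\cdot X))$ defines a cut that misses $D$ and contains $G$ with strict inequality. Covering $S$ by finitely many closed neighborhoods gives a compact set $\mathcal P$ of admissible pairs. Their cuts all miss $D$, and each $G\in S$ satisfies

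$$\sigma\cdot X=C,\qquad G_L+\rho\cdot X<0\qquad\text{for some }(\rho,\sigma)\in\mathcal P. \tag{9}$$

*An admittance for each cut.* Let $\alpha^{-2}$, with $\alpha>1$, be the prescribed ratio $\tau_m/\tau_h$, and put $c=\alpha+1/\alpha$. Choose $P>0$ large and $k_n>0$ small, so that throughout $\mathcal P$

$$x_0:=1+c\,\sigma_{Na}/P\in[\tfrac12,\tfrac32],\qquad p_K:=\rho_K-k_n\sigma_K>0.$$

Define

$$\psi_1(z)=\frac{z^2+(x_0-1)^2z/c+x_0^2}{z^2+cz+1},\qquad \psi_2(z)=\frac{cz+1-x_0}{z^2+cz+1}.$$

Direct multiplication gives, for real $\zeta$,

$$\operatorname{Re}\psi_1(i\zeta)=\frac{(\zeta^2-x_0)^2}{(\zeta^2+\alpha^2)(\zeta^2+\alpha^{-2})},\qquad P\psi_1(i\sqrt{x_0})=-i\sqrt{x_0}\,\sigma_{Na},\qquad \psi_2(i\sqrt{x_0})=1. \tag{10}$$

So $\psi_1$ dissipates at every frequency but one. It is a *minimum function* in the sense of network synthesis (Brune, 1931). For a large parameter $\Lambda$, set

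$$y_{Na}(s)=\Lambda P\,\psi_1(s/\Lambda)+\rho_{Na}\,\psi_2(s/\Lambda),\qquad y_K(s)=p_K+\frac{\sigma_K(\Lambda^2x_0+k_n^2)}{s+k_n}. \tag{11}$$

The numerator of $\psi_1$ is positive on the real axis, since $(x_0-1)^2/c<2x_0$. Thus $\psi_1$ has a negative residue at $-\alpha$ and a positive one at $-1/\alpha$. For large $\Lambda$, uniformly on $\mathcal P$, Eq. (11) therefore has the form (4) with $b_j\ge0$ and

$$p_{Na}=\Lambda P,\qquad k_m=\Lambda\alpha>k_n,\qquad k_h=\Lambda/\alpha .$$

The value $p_{Na}$ and the three rates are the same for all cuts. For $t\in[0,1]$, let $y^t_{Na}$, $y^t_K$ and $Y_t$ be obtained by multiplying every $b_j$ by $t$.

**Lemma 2.** *For all sufficiently large $\Lambda$:*

*(i) $Y_t$ has no zero with $\operatorname{Re}s\ge0$ when $G\in D$, $(\rho,\sigma)\in\mathcal P$ and $t\in[0,1]$;*

*(ii) for each $G\in S$, some pair in $\mathcal P$ gives $Y_1$ a zero with $\operatorname{Re}s>0$;*

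*(iii) $y_{Na}^t(0)\ge1$ for all pairs in $\mathcal P$ and all $t\in[0,1]$.*

*Proof.* At $\Omega=\Lambda\sqrt{x_0}$, Eqs. (10) and (11) give $Y_1(i\Omega)=G_L+\rho\cdot X+i\Omega(C-\sigma\cdot X)$. So (ii) follows from Eq. (9) and Lemma 1. Part (iii) follows from $y_{Na}^t(0)\ge\Lambda P/4-|\rho_{Na}|$.

For (i), note that $Y_0$ is $Cs$ plus a positive constant. By continuity in $t$, it suffices to exclude imaginary zeros. Suppose that $Y_t(i\Lambda\zeta)=0$, with $\zeta\ge0$, along a sequence with $\Lambda\to\infty$. We may assume that $G$, $\rho$, $\sigma$ and $t$ converge. The real part of the equation is

$$G_L+G_K\operatorname{Re}y_K^t+tG_{Na}\rho_{Na}\operatorname{Re}\psi_2(i\zeta)+\Lambda PG_{Na}\big[1-t+t\operatorname{Re}\psi_1(i\zeta)\big]=0.$$

The first two terms are positive, the third is bounded, and the bracket is nonnegative. The bracket must therefore tend to zero. By Eq. (10), $t\to1$ and $\zeta^2-x_0\to0$. Then $\operatorname{Re}y_K^t\to\rho_K$ and $\psi_2(i\zeta)\to1$, so in the limit $G_L+\rho\cdot X\le0$.

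The imaginary part, divided by $\Lambda\zeta$, tends to $C-\sigma\cdot X$ by Eqs. (10) and (11). This limit must be zero. The limiting point of $D$ thus lies in a cut from $\mathcal P$, a contradiction. ∎

*Gating curves.* Fix such a $\Lambda$. Having a zero with $\operatorname{Re}s>0$ is an open condition on $G$, so finitely many pairs suffice in (ii). Number them $l=1,\dots,N$ so that $p_K^{(1)}\le\dots\le p_K^{(N)}$, and choose $V_1<\dots<V_N$ in the interior of $J$. Take $\tau_j=1/k_j$, $\gamma_{Na}=16\Lambda P$ and $\gamma_K>p_K^{(N)}$.

Let $n^0:\mathbb R\to(0,1)$ be smooth, nondecreasing and constant on each side of $J$, with $\gamma_K(n^0)^4=p_K^{(l)}$ on a neighborhood of $V_l$. Write $\xi=(m,h,n)$. We call the model with gating curves $\xi^0=(\frac12,\frac12,n^0)$ the *background model*. By Eq. (5), there are slope vectors $e_l$, with weak signs $(+,-,+)$, such that gate values $\xi^0(V_l)$ and slopes $te_l$ produce at $V_l$ the admittance $Y_t$ of the $l$th pair.

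We switch these slopes on in narrow windows. Let $\chi$ be a smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For small $\eta>0$, put

$$\theta(v)=\chi\big(\eta\log(\eta/|v|)\big),\qquad \xi_\infty(V)=\xi^0(V)+\sum_l e_l\int_{-\infty}^V\theta(v-V_l)\,dv. \tag{12}$$

With $\theta(0)=1$, the function $\theta$ is smooth and vanishes for $|v|\ge\eta$. The curves $\xi_\infty$ have the required monotonicity and differ from $\xi^0$ by $O(\eta)$. For small $\eta$ they define an HH-type model. In the window $|V-V_l|\le\eta$ their slope is $te_l$, with $t=\theta(V-V_l)$.

The slope of the steady state current is $Y(0)$. We have $y_K(0)>0$ at every voltage, since $n_\infty$ is constant below $E_K$. Outside the windows $y_{Na}(0)=p_{Na}>0$, and inside them $y_{Na}(0)\ge1-O(\eta)$ by (iii). Hence $Y(0)\ge G_L$ everywhere, and each $G$ and $I$ give exactly one fixed point.

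The Jacobian at $V_l$ differs by $O(\eta)$ from the designed one. By (ii) and the compactness of $S$, every $G\in S$ has an eigenvalue with positive real part at some $V_l$ once $\eta$ is small. Appendix A deduces from (i) that for $G\in D$ the fixed point is linearly stable and attracts all solutions. **Hence (b) implies (c).**

## A Hopf boundary is not exactly planar

Lundstrom et al. (2008) describe a single fixed point that loses stability through a Hopf bifurcation. The next result treats this situation, in the form of a steady state current with positive slope. Its assumption on $n_\infty$ holds for the standard HH model.

**Theorem 2.** *Consider an HH-type model with $n_\infty$ strictly increasing on $J$. Let $U\subset(0,\infty)^2$ be a nonempty open set on which $\Phi>0$. Suppose that for every $X\in U$ the steady state current of the boundary neuron $(X,\Phi(X))$ has positive slope throughout $J$. Then $\Phi$ is not affine on $U$.*

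*Proof.* Suppose that $\Phi(X)=-\nu\cdot X-\mu C$ on $U$, and take $X_0\in U$. Fix a voltage $V$ attaining the maximum in Eq. (8) at $X_0$. Since $Y(0)>0$, we have $\Phi(X_0)>-\rho(0)\cdot X_0$. Therefore $x_1:=x_*(X_0,V)$ is positive and $\Phi(X_0)=-\rho(x_1)\cdot X_0$.

Because $\partial T/\partial x>0$, the function $x_*(X)$ is smooth near $X_0$ and satisfies $\sigma(x_*)\cdot X=C$. Differentiating this identity shows that $\nabla x_*\ne0$. Put $d(x)=\rho(x)-\mu\sigma(x)-\nu$. By Eq. (8),

$$d(x_*(X))\cdot X=\Phi(X)+\rho(x_*(X))\cdot X\ge0 \tag{13}$$

near $X_0$, with equality at $X_0$.

On the line $\sigma(x_1)\cdot X=C$ we have $x_*=x_1$. There the left side of Eq. (13) is affine, so it vanishes on a segment around $X_0$. The line misses the origin, and hence $d(x_1)=0$. Each point of the segment is a local minimum in Eq. (13), so the gradient $(d'(x_1)\cdot X)\nabla x_*$ vanishes along it. Hence $d'(x_1)=0$ as well. The components of $d$ are

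$$d_K=p_K-\nu_K+\frac{b_n(k_n-\mu)}{x+k_n^2},\qquad d_{Na}=p_{Na}-\nu_{Na}-\frac{b_m(k_m-\mu)}{x+k_m^2}+\frac{b_h(k_h-\mu)}{x+k_h^2}.$$

The first gives $b_n(k_n-\mu)=0$ and $p_K(V)=\nu_K$. Since $p_K$ is strictly increasing, the voltage $V$ is the same for every $X_0\in U$.

Finitely many lines cannot cover $U$, so $x_1$ takes infinitely many values as $X_0$ varies. Thus $d_{Na}$ vanishes identically, and $b_m(k_m-\mu)=b_h(k_h-\mu)=0$. Now $b_m>0$, because $\rho(x_1)\cdot X_0<0$. Therefore $\mu=k_m$ and $b_h=b_n=0$. This makes $\sigma(x_1)\cdot X_0\le0$, contradicting $\sigma(x_1)\cdot X_0=C$. ∎

## When the nullcline boundary is nearly planar

The nullcline criterion of Lundstrom et al. (2008) makes $m$ instantaneous and holds $h$ and $n$ fixed. Put

$$w(V)=b_m/k_m-p_{Na},\qquad q(V)=G_L+G_K\,p_K(V).$$

Here $w$ is the fast negative conductance per unit of $G_{Na}$, and $q$ is the conductance that opposes it. The criterion for a differentiator is $G_{Na}w<q$ on $J$. Provided $w$ is positive somewhere, this reads

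$$G_{Na}<F(q):=\min_{V\in J,\ w(V)>0}\ q(V)/w(V). \tag{14}$$

This condition defines a convex cone. It is sufficient for differentiation in the full model, since $\operatorname{Re}Y(i\omega)\ge q-G_{Na}w$. Theorem 1 shows that the true differentiator region can nevertheless be far from convex, however small $\tau_m/\tau_h$ is.

To measure the flatness of $F$, let $q$ range over nonnegative combinations of positive smooth profiles $q_1,\dots,q_N$. These may be the two extreme mixtures of potassium and leak in a survey, or the profiles of any number of opposing channels.

**Theorem 3.** *Let $W\subset J$ be a compact interval on which $w>0$. Suppose that each $u_l=\log(q_l/w)$ attains its minimum over $\{V\in J:w(V)>0\}$ in the interior of $W$. Suppose also that $u_l''\ge\kappa>0$ and $|u_l'-u_{l'}'|\le\Delta$ on $W$ for all $l,l'$. Then there is a single voltage $V^\circ\in W$ such that every nonnegative combination $q$ satisfies*

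$$e^{-\Delta^2/(8\kappa)}\ \frac{q(V^\circ)}{w(V^\circ)}\ \le\ F(q)\ \le\ \frac{q(V^\circ)}{w(V^\circ)}. \tag{15}$$

*Under these hypotheses, with $\Delta/\kappa$ less than the length of $J$, the constant cannot be improved, even by using another linear function of $q$.*

*Proof.* The continuous function $\max_lu_l'+\min_lu_l'$ is negative at the left end of $W$ and positive at the right end. Let $V^\circ$ be a zero of it. Then $|u_l'(V^\circ)|\le\Delta/2$ for every $l$. The usual Taylor estimate for strongly convex functions gives, on $W$,

$$u_l(V)\ge u_l(V^\circ)-\tfrac\Delta2|V-V^\circ|+\tfrac\kappa2(V-V^\circ)^2\ge u_l(V^\circ)-\Delta^2/(8\kappa).$$

The final bound holds wherever $w>0$, because the minimum of $u_l$ lies in $W$. Exponentiating and taking nonnegative combinations proves the lower bound in Eq. (15). The upper bound is immediate.

For sharpness, measure $V$ from the midpoint of $J$ and take $w=e^{-\kappa V^2/2}$ and $q_\pm=e^{\pm\Delta V/2}$. Then $F(q_\pm)=e^{-\Delta^2/(8\kappa)}$ and $F(q_++q_-)=2$. If $L$ is linear and $\lambda L\le F\le L$ with $\lambda>0$, then $2\le L(q_+)+L(q_-)\le2e^{-\Delta^2/(8\kappa)}/\lambda$. ∎

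The bound does not depend on the number of channels. The range studied by Lundstrom et al. (2008) corresponds to $G_K/G_L$ between about 22 and 310. A rough evaluation of the standard curves on $W=[-51,-47]$ mV gives $\kappa\approx0.008$ mV⁻² and $\Delta\approx0.035$ mV⁻¹, so the two planes in Eq. (15) differ by about 2%. These figures are an illustration, not certified bounds.

## Discussion

The tools used here have a long history. Chandler et al. (1962) applied the Nyquist test to the HH admittance to find the conductance needed to stabilize an axon. Forni and Sepulchre (2026) use the same admittance to describe how excitability is modulated. In control theory, sweeping out a stability boundary by solving $Y(i\omega)=0$ for the parameters is Neimark's D-decomposition (Gryazina and Polyak, 2006; Henrion and Šebek, 2008). The edge theorem (Bartlett et al., 1988) is a general restriction on stability regions of polynomials that depend affinely on parameters. Shapes left by half-plane cuts have also been studied for their own sake (Robson et al., 2024). What Theorem 1 adds is the exact restriction imposed by the three HH gates, together with a converse that holds within four equations and for all currents at once.

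The restriction has a direct reading. In an HH-type neuron, added shunting can never turn a differentiator into an integrator. For a finite sample of cells, no other inference is valid for all HH-type models. The restriction also survives the addition of slow sodium inactivation, which contributes one more term of the same sign to the sum in Eq. (6).

The converse describes what the equations allow, and its channels are not physiological. They have finely structured gating curves and a large standing sodium conductance. For $G\in S$ and a suitable current, solutions are bounded and, by the center-stable manifold theorem, almost none of them converge. We do not claim that the resulting oscillations are full-sized spikes, and we have not studied firing rates under noise. Which shapes remain possible with Boltzmann gating curves, or when an amplifying gate is slower than a recovery gate, is left open.

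A planar boundary such as Eq. (1) is therefore information about the channels of a cell. It does not follow from the form of the HH equations. In the nullcline approximation it does follow, to the accuracy of Eq. (15), when the opposing conductances have similar logarithmic slopes across a sharply peaked sodium window.

## Appendix A: Convergence to rest

We show that for small $\eta$, every $G\in D$ and every $I$, the fixed point of the model (12) is linearly stable and globally attracting. The steep parts of the gating curves are not small perturbations in $C^1$. They are, however, almost linear on every interval, and this is enough.

**Lemma 3.** *Let $\mathcal A$ be a compact set of matrices whose eigenvalues have negative real parts. There are $M\ge1$ and $\delta>0$ with the following property. Let $f$ be a smooth vector field, and suppose that for each $r\in(0,r_0]$ some $A\in\mathcal A$ satisfies $|f(Z)-AZ|\le\delta r$ for all $|Z|\le r$. Then every solution of $\dot Z=f(Z)$ with $|Z(0)|\le r_0/(2M)$ tends to zero.*

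*Proof.* By compactness, choose $M\ge1$ and $t_0>0$ such that $\|e^{tA}\|\le M$ for $t\ge0$ and $\|e^{t_0A}\|\le1/4$, for all $A\in\mathcal A$. Put $\delta=1/(8M^2t_0)$, and let $|Z(0)|\le r/(2M)$. As long as $|Z|\le r$ and $t\le t_0$, variation of constants gives $|Z(t)-e^{tA}Z(0)|\le r/(8M)$. So $|Z|\le5r/8$ throughout $[0,t_0]$, and $|Z(t_0)|\le r/(4M)$. Start with $r=r_0$ and repeat, halving $r$ each time. ∎

*Large currents.* For $G\in D$, the voltage equation has the form $C\dot V=I-\hat g(V-\hat E)$. Here $\hat g$ lies between two positive constants and $\hat E$ is a weighted mean of the reversal potentials. Hence there are $I_0$ and $R$, independent of $\eta$ and valid also for the background model, with two properties.

- For $|I|>I_0$, every solution eventually stays on one side of $J$.
- For $|I|\le I_0$, every solution enters the forward invariant box $\mathcal B=[-R,R]\times[0,1]^3$.

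In the first case the gating curves are constant where the solution ends up. The gates converge, then $V$ converges, and the Jacobian is triangular with negative diagonal. From now on let $|I|\le I_0$.

*The background model.* Here $b_m=b_h=0$ and $b_n\ge0$ at every voltage, so $\operatorname{Re}Y\ge G_L$ on the closed right half-plane. The fixed point is therefore unique and linearly stable. On the invariant plane $m=h=\frac12$ the divergence is negative, so all solutions there converge, by Bendixson's criterion and the Poincaré-Bendixson theorem. The limit set of any other solution is a compact invariant subset of this plane, and so contains the fixed point. Since that point is asymptotically stable, the solution converges to it.

*Attraction near the fixed point.* Let $\mathcal A$ consist of the following matrices, for all $G\in D$:

- the background Jacobians at fixed points with $|V|\le R$;
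- the Jacobians at $V_l$ with gate values $\xi^0(V_l)$ and slopes $te_l$, for all $l$ and $t\in[0,1]$.

This set is compact and independent of $\eta$. Its members are stable, by the preceding paragraph and Lemma 2(i). Take $M$ and $\delta$ from Lemma 3. The Jacobian of the model (12) at its fixed point $(V^*,\xi^*)$ is within $O(\eta)$ of $\mathcal A$, so it is stable for small $\eta$.

The function $\log|v|$ has bounded mean oscillation (John and Nirenberg, 1961). That is, its mean absolute deviation from its average over an interval is bounded by an absolute constant. Since $\chi$ is Lipschitz, every bounded interval $Q$ has a number $t\in[0,1]$ with

$$\int_Q|\theta(v)-t|\,dv=O(\eta)\,|Q|. \tag{16}$$

Let $r\le r_0$, with $r_0$ and $\eta$ small, and consider $V\in[V^*-r,V^*+r]$. If this interval meets no window, then

$$\xi_\infty(V)-\xi_\infty(V^*)=(\xi^0)'(V^*)(V-V^*)+O(r^2),$$

and we let $A$ be the background Jacobian at $V^*$. Otherwise the interval meets just one window, say the $l$th, and $\xi^0$ is constant on it. Eq. (16) then gives $t\in[0,1]$ with

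$$\xi_\infty(V)-\xi_\infty(V^*)=te_l\,(V-V^*)+O(\eta r),$$

and we let $A$ be the matrix with this $l$ and $t$.

The time constants do not depend on $V$, so these estimates control the three gating equations. The voltage equation is a polynomial that does not depend on $\eta$, and the first row of $A$ is its gradient at a point within $O(r_0+\eta)$ of $(V^*,\xi^*)$. In coordinates $Z$ centered at the fixed point, we conclude that

$$|f(Z)-AZ|\le c_1(r_0+\eta)\,r\qquad\text{for }|Z|\le r,$$

with $c_1$ independent of $r$, $r_0$, $\eta$, $G$ and $I$. Fix $r_0$ with $2c_1r_0\le\delta$. By Lemma 3, for all sufficiently small $\eta$ the fixed point attracts the ball of radius $r_1=r_0/(2M)$ around it. This radius does not depend on $\eta$.

*Reaching the ball.* The set $\mathcal B\times D\times[-I_0,I_0]$ is compact. Hence there is a time $t_1$ such that every background solution starting in $\mathcal B$ comes within $r_1/3$ of its fixed point at some time in $[0,t_1]$. The two vector fields differ by $O(\eta)$ on $\mathcal B$. By Gronwall's inequality, with the Lipschitz constant of the background field, their solutions differ by $O(\eta)$ up to time $t_1$.

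The two fixed points also differ by $O(\eta)$. Indeed, the steady state currents differ by $O(\eta)$ on $[-R,R]$ and have slope at least $G_L$. For small $\eta$, every solution of the model (12) therefore enters the attracted ball. This completes the proof of Theorem 1. ∎
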